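# Mixing Probabilistic Forecasts: A Short Proof of Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic weather forecasts from several models can be combined online. Dhanuka et al. showed that their aggregator VT-MOS, given $N$ experts and observations in $[a,b]$, has CRPS regret at most $\frac{(b-a)(N-1)}{2}\ln T+C(a,b,N)$ against the best fixed mixture. We give a self-contained proof of about one page, with $C=b-a$. At each threshold, the forecast formula makes an exponential moment of the excess loss independent of the observation. We may therefore replace the observation by a coin whose bias is the forecast itself, and Hoeffding's lemma bounds the moment. Jensen's inequality and a classical change of variables finish the proof. A separate example shows that the leading constant is exact for this algorithm.

## 1 Introduction

A forecaster with several weather models rarely knows in advance how to weight them. An online aggregator learns the weights as observations arrive, and its *regret* compares its total loss with that of the best fixed weighting. For the continuous ranked probability score (CRPS), the main theorem of Dhanuka et al. [1, Theorem 3] bounds the regret of VT-MOS logarithmically in the number of rounds.

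Their proof has two parts. The first establishes mixability by discretising the range, quoting a proposition about square loss, applying a many-factor Hölder inequality and passing to a limit. The second expands the cumulative loss as a quadratic form, bounds its coefficients, and estimates the volume of a ball intersected with the simplex.

Earlier results can shorten both parts. That route still requires showing that a good square-loss forecast exists, checking that the explicit formula gives one, and applying a continuous Hölder inequality. We avoid these steps by starting from the explicit formula and working with the excess loss throughout.

**Key Contributions:**

1. **A direct proof:** We derive mixability and the regret bound from Jensen's inequality and Hoeffding's lemma for a single coin, whose proof is included. No result on mixability or online learning is assumed.
2. **Explicit constants:** The additive constant is $b-a$ for every $N$, and the coefficient of $\ln T$ cannot be lowered for VT-MOS.

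Section 2 credits the ideas we use. Sections 3 and 4 describe the problem and the algorithm, and Section 5 states the results. The complete proofs are in Appendices A and B.

## 2 Related Work

**Prediction with expert advice:** The aggregating algorithm is due to Vovk [2]. Its square-loss forecast is classically obtained by equalising the two extreme outcomes [3], and this is the property we use. Freund [4] studied a continuum of constant experts for binary outcomes.

**Mixability of CRPS:** This property was proved by V'yugin and Trunov [5] and by Dzhamtyrova and Kalnishkan [6]. The argument of [5], which [1] adapts, combines discretisation with the Hölder argument of Adamskiy et al. [7]. Korotin, V'yugin and Burnaev [8] remove the discretisation. They take scalar mixability as given and apply a continuous form of Hölder's inequality.

**Defensive forecasting:** The closest antecedent of our mixability proof is Vovk [9, Lemma 2], who uses Hoeffding's lemma [10] to show that exponentiated square-loss regret is a supermartingale. We borrow that computation. He then obtains a forecast from an existence lemma, proved by a minimax theorem. Chernov et al. [11] show that this method and the aggregating algorithm make the same predictions, and they analyse the potential used in Appendix B. We apply the computation directly to the explicit forecast, which makes the existence lemma unnecessary.

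**Competing with mixtures:** Averaging over the simplex goes back to Cover [12]. Contracting the simplex towards the comparator is the argument of Blum and Kalai [13]; see also [14, 15]. We claim no novelty for that step. The general theorem for exp-concave losses in [14] does not imply the result of [1]. It concerns a different forecast, and the exp-concavity parameter $\frac1{2(b-a)}$ of CRPS [8] gives a leading constant four times as large.

## 3 Problem Formulation

### 3.1 Preliminaries

**Forecasts and observations.** Fix $a<b$. In round $t$, the experts announce cumulative distribution functions (CDFs) $F_{1,t},\dots,F_{N,t}$. The learner announces a CDF $\hat F_t$ and then sees $y_t\in[a,b]$. The expert forecasts and the observations are arbitrary.

**Loss.** A forecast $F$ is charged

$$
\operatorname{CRPS}(F,y)=\int_a^b\big(F(z)-\mathbf 1\{z\ge y\}\big)^2\,dz .
$$

This is convex in $F$ and lies in $[0,b-a]$.

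### 3.2 Mixtures and regret

**Mixtures.** Let $\Theta=\{p\in\mathbb R_{\ge0}^N:\sum_n p_n=1\}$, and let $dp$ denote the uniform probability measure on $\Theta$. The forecast and cumulative loss of the mixture $p$ are

$$
F_t^{(p)}=\sum_{n=1}^N p_nF_{n,t},\qquad S_t(p)=\sum_{j=1}^t\operatorname{CRPS}\big(F_j^{(p)},y_j\big).
$$

**Regret.** We write

$$
R_t(p)=\sum_{j=1}^t\operatorname{CRPS}(\hat F_j,y_j)-S_t(p),\qquad \mathrm{Reg}_T=\max_{p\in\Theta}R_T(p),
$$

with $S_0=R_0=0$.

## 4 Method

Set $\eta=2/(b-a)$. Given CDFs $F_1,\dots,F_N$ and a finite nonzero measure $\nu$ on $\Theta$, put $F^{(p)}=\sum_n p_nF_n$ and

$$
\hat F(z)=\frac12-\frac14\ln\frac{\int_\Theta e^{-2F^{(p)}(z)^2}\,d\nu(p)}{\int_\Theta e^{-2(1-F^{(p)}(z))^2}\,d\nu(p)} . \tag{1}
$$

Multiplying $\nu$ by a positive constant leaves $\hat F$ unchanged. In round $t$, **VT-MOS with exact integration** outputs (1) for the current expert forecasts and the measure

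$$
d\nu(p)=e^{-\eta S_{t-1}(p)}\,dp . \tag{2}
$$

**Normalisation.** The weights (2) are those defined by the update rule of [1] and analysed in its proof. The unrolled formula and the pseudocode in [1, Section 4.2.1] print $2S_{t-1}$ in place of $\eta S_{t-1}$. The two agree when $b-a=1$. The theorem must be read with (2), since Appendix C shows that it fails for the printed variant when $b-a<1$.

## 5 Theoretical Analysis

### 5.1 Mixability of CRPS

**Theorem 1 (Mixability).** *The function $\hat F$ in (1) is a CDF, supported on $[a,b]$ if the expert CDFs are. For every $y\in[a,b]$,*

$$
\int_\Theta \exp\Big(\eta\big[\operatorname{CRPS}(\hat F,y)-\operatorname{CRPS}(F^{(p)},y)\big]\Big)\,d\nu(p)\le\nu(\Theta). \tag{3}
$$

Taking logarithms gives the mixability theorem of [1]. The proof uses the Bernoulli case of Hoeffding's lemma.

**Lemma 2 (Hoeffding).** *If $\xi\sim\mathrm{Bernoulli}(f)$ with $f\in[0,1]$, then $\mathbb E\,e^{h(\xi-f)-h^2/8}\le1$ for every real $h$.*

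**Proof sketch for Theorem 1.** At a single threshold $z$, formula (1) says that the analogue of the integral in (3) is the same for both values of $\mathbf 1\{z\ge y\}$. Replace this indicator by a coin with bias $\hat F(z)$. The integrand becomes exactly the expression in Lemma 2. Jensen's inequality then averages over $z$. See Appendix A.

### 5.2 Regret bound

**Theorem 3 (Regret bound).** *For all $N,T\ge1$, all expert forecasts and all observations, VT-MOS with exact integration satisfies*

$$
\mathrm{Reg}_T\le\frac{(b-a)(N-1)}{2}\ln T+(b-a).
$$

**Proof sketch.** By (3), the integral $\int_\Theta e^{\eta R_t(p)}\,dp$ never increases, so it is at most $1$. Shrinking $\Theta$ by the factor $1/T$ towards any $p$ gives a set of measure $T^{-(N-1)}$, on which $R_T\ge R_T(p)-(b-a)$. See Appendix B.

### 5.3 Comparison with earlier proofs

The middle route below is the shortest we know how to assemble from earlier work. Our savings over it are in the first two rows.

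| Step | Dhanuka et al. [1] | Assembled from earlier work | This proof |
|---|---|---|---|
| One threshold | Proposition with proof omitted | Existence of a forecast [2, 9], then validity of the formula [3] | Lemma 2 applied to the formula |
| All thresholds | Discretisation, error bounds, Hölder, limit | Continuous Hölder inequality [8] | Convexity of $\exp$ |
| Best mixture | Quadratic expansion, three coefficient bounds, ball volume | Contraction [13] | The same contraction |

Hölder's inequality is usually proved by normalising and then using convexity. In (3), the learner's own loss already supplies the normalisation, so only the convexity step remains.

## 6 Conclusion

The regret bound for VT-MOS follows from an inequality for one coin, Jensen's inequality and a change of variables. The algorithm, comparator and leading constant are those of [1], and the additive constant no longer depends on $N$. As in [1], the guarantee concerns exact integration and does not account for Monte Carlo error.

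# Appendix

## A Proof of Mixability

**Proof of Theorem 1.** The right side of (1) is nondecreasing in the values $F^{(p)}(z)\in[0,1]$. It equals $0$ when they are all $0$, and $1$ when they are all $1$. So $\hat F$ is nondecreasing with values in $[0,1]$, and the support claim holds. Dominated convergence gives right-continuity and the limits at $\pm\infty$.

Fix $z$ and write $f=\hat F(z)$ and $x_p=F^{(p)}(z)$. For $\omega\in\{0,1\}$, let

$$
c_z(\omega)=\int_\Theta e^{2(f-\omega)^2-2(x_p-\omega)^2}\,d\nu(p). \tag{4}
$$

The ratio of integrals in (1) equals $e^{2-4f}=e^{2(1-f)^2-2f^2}$, which says precisely that $c_z(0)=c_z(1)$. We may therefore replace $\omega$ by $\xi\sim\mathrm{Bernoulli}(f)$. Expanding the square and applying Lemma 2 with $h=4(x_p-f)$ gives

$$
c_z(\omega)=\mathbb E\,c_z(\xi)=\int_\Theta\mathbb E\,e^{4(x_p-f)(\xi-f)-2(x_p-f)^2}\,d\nu(p)\le\nu(\Theta).
$$

Since $\eta=2/(b-a)$, the exponent in (3) is the average over $z\in[a,b]$ of the exponent in (4), taken at $\omega=\mathbf 1\{z\ge y\}$. By Jensen's inequality and Tonelli's theorem, the left side of (3) is at most

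$$
\frac1{b-a}\int_a^b c_z\big(\mathbf 1\{z\ge y\}\big)\,dz\le\nu(\Theta).\qquad\square
$$

**Proof of Lemma 2.** Let $\psi(h)=\ln\mathbb E\,e^{h(\xi-f)}=\ln(1-f+fe^h)-fh$. Then $\psi(0)=\psi'(0)=0$ and $\psi''(h)=r(1-r)\le\frac14$, where $r=fe^h/(1-f+fe^h)$. Taylor's theorem gives $\psi(h)\le h^2/8$. $\square$

## B Proof of Regret Bound

**Proof of Theorem 3.** The measure $e^{\eta R_{t-1}(p)}\,dp$ is a constant multiple of (2), so it also produces the forecast $\hat F_t$. For this measure, (3) reads

$$
\int_\Theta e^{\eta R_t(p)}\,dp\le\int_\Theta e^{\eta R_{t-1}(p)}\,dp .
$$

Since $R_0=0$, all these integrals are at most $1$.

Fix $p\in\Theta$. The map $\phi(q)=(1-\frac1T)p+\frac1Tq$ sends $\Theta$ injectively into itself and multiplies volume by $T^{-(N-1)}$. Since $S_T$ is convex with values in $[0,(b-a)T]$, we have $S_T(\phi(q))\le S_T(p)+(b-a)$. Equivalently, $\eta R_T(\phi(q))\ge\eta R_T(p)-2$. Hence

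$$
1\ \ge\ \int_{\phi(\Theta)}e^{\eta R_T(u)}\,du\ =\ T^{-(N-1)}\int_\Theta e^{\eta R_T(\phi(q))}\,dq\ \ge\ T^{-(N-1)}e^{\eta R_T(p)-2}.
$$

Taking logarithms gives $R_T(p)\le\frac{b-a}{2}\big((N-1)\ln T+2\big)$ for every $p\in\Theta$. $\square$

**Remark (spatial grids).** In [1], CRPS is also averaged over a finite grid $\mathcal G$. Both theorems hold for that loss with the same constants. Apply (1) at each grid point, and in Appendix A average over $(g,z)\in\mathcal G\times[a,b]$ instead of over $z$.

## C Sharpness of the Leading Constant

This appendix is not needed for the proofs above.

**Proposition 4.** *Let $N\ge2$ and $\lambda>0$, and run (1) with the weights $e^{-\lambda S_{t-1}(p)}\,dp$. There is a sequence of expert forecasts and observations for which $\mathrm{Reg}_T\sim\frac{N-1}{\lambda}\ln T$ as $T\to\infty$.*

With $\lambda=\eta$, this matches the leading term of Theorem 3. With $\lambda=2$ and $b-a<1$, it exceeds that term, as claimed in Section 4.

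**Proof.** In every round, let $y_t=b$, let the first expert put mass $\frac12$ on each of $a$ and $b$, and let the other experts put all their mass on $a$. Write $s=1-p_1$. Then $F_t^{(p)}=(1+s)/2$ on $[a,b)$, with loss $(b-a)(1+s)^2/4$. The best mixture has $s=0$.

Let $\mathbb E_n$ denote expectation under the normalised weights in round $n+1$, and put $\kappa=\lambda(b-a)/2$. Under these weights, $s$ has density proportional to $s^{N-2}e^{-\kappa n(s+s^2/2)}$ on $[0,1]$. Substituting $u=ns$ and using dominated convergence gives, for $k=1,2$,

$$
n^k\,\mathbb E_n s^k\ \longrightarrow\ \frac{\int_0^\infty u^{N-2+k}e^{-\kappa u}\,du}{\int_0^\infty u^{N-2}e^{-\kappa u}\,du}.
$$

Thus $\mathbb E_ns\sim(N-1)/(\kappa n)$ and $\mathbb E_ns^2=O(n^{-2})$. On $[a,b)$, the forecast (1) is the constant

$$
f_n=\frac12-\frac14\ln\frac{\mathbb E_ne^{-s-s^2/2}}{\mathbb E_ne^{s-s^2/2}}=\frac12+\frac12\,\mathbb E_ns+O(n^{-2}).
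$$

Its excess loss over the best mixture is

$$
(b-a)\Big(f_n^2-\frac14\Big)\sim\frac{(b-a)(N-1)}{2\kappa n}=\frac{N-1}{\lambda n}.
$$

Summing over $n<T$ proves the claim. $\square$
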